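\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\begin{document}

\title{Lower Bounds for Scheduling Equal-Length Jobs\\
to Maximize Weighted Throughput}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The problem $(1|r_j;p_j{=}p;\text{pmtn}|\sum w_jU_j)$ is solved by an
$O(n^4)$-time dynamic program of Baptiste, Chrobak, D\"urr, Jawor and
Vakhania. We prove worst-case lower bounds for every fixed job length $p\ge3$.
Any dynamic program that is, like theirs, a $(\max,+)$-circuit in the weights
needs $\Omega(n^3)$ operations. Any linear program that describes the convex
hull of the feasible job sets needs $\Omega(n^{3-\eps})$ inequalities, for
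every $\eps>0$. Both bounds are unconditional. Under the Orthogonal Vectors
conjecture, no algorithm runs in time $O(n^{2-\eps})$. In contrast, for $p=2$
the problem has a linear program of size $O(n\log n)$ and, for polynomially
bounded weights, a randomized $n^{1+o(1)}$-time algorithm. Without preemption
the three lower bounds hold already for $p=2$, and the circuit bound rises to
$\Omega(n^4)$ if $p$ may grow with $n$.
\end{abstract}

\section{Introduction}

Consider one machine and $n$ jobs with a common integer length $p$. Job $j$ may
run only between its release time $r_j$ and its deadline $d_j$, and it earns a
weight $w_j\ge0$ if it is completed. The task is to find a schedule that
maximizes the total weight earned, called the \emph{weighted throughput}. When
jobs may be interrupted and resumed, Graham's notation for this problem is
$(1|r_j;p_j{=}p;\text{pmtn}|\sum w_jU_j)$.

With arbitrary lengths the problem contains Knapsack. With equal lengths and
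equal weights it takes time $O(n\log n)$~\cite{Law94}. The case of equal
lengths and arbitrary weights is polynomial, but the degrees are high.
Baptiste~\cite{Bap99} gave dynamic programs with running time $O(n^{10})$ for
the preemptive version and $O(n^7)$ for the non-preemptive one. Baptiste,
Chrobak, D\"urr, Jawor and Vakhania~\cite{BCDJV} reduced the first bound to
$O(n^4)$, which is still the bound reported in the survey~\cite{VWRP24}, and
asked about further improvements for both versions. We know of no earlier
result that excludes near-linear time for either version, even conditionally or
for dynamic programs alone.

We prove three worst-case lower bounds. Each holds for every fixed $p\ge3$ with
preemption and for every fixed $p\ge2$ without it.
\begin{itemize}
\item In the algorithms above, the release times and deadlines determine a
recurrence, which combines the weights using only $\max$ and $+$. Every such
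recurrence needs $\Omega(n^3)$ operations (Theorem~\ref{thm:dp}). So this
method cannot improve on~\cite{BCDJV} by more than a factor $O(n)$.
\item Every linear program that projects onto the convex hull of the feasible
job sets has $\Omega(n^{3-\eps})$ inequalities, for every $\eps>0$
(Theorem~\ref{thm:lp}).
\item An arbitrary $O(n^\alpha)$-time algorithm must have $\alpha\ge2$ under
the Orthogonal Vectors (OV) conjecture, and $\alpha\ge\omega$ under the Clique
conjecture, where $\omega$ is the exponent of matrix multiplication
(Theorem~\ref{thm:time}).
\end{itemize}
In the last two results, the condition $p\ge3$ is best possible for preemptive
schedules, since the case $p=2$ is a sparse flow problem
(Theorem~\ref{thm:two}). For non-preemptive schedules with $p=O(n)$, we
strengthen the first bound to $\Omega(n^4)$ (Theorem~\ref{thm:four}).
Figure~\ref{fig:bounds} collects these results.

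\begin{figure}[htbp]
\centering\small
\begin{tabular}{lllll}\hline
Version & Algorithm & $(\max,+)$-circuits & LP size & Time, under OV\\ \hline
pmtn, $p\le2$ & $n^{1+o(1)}$ & & $O(n\log n)$ & \\
pmtn, fixed $p\ge3$ & $O(n^4)$ \cite{BCDJV} & $\Omega(n^3)$ &
 $\Omega(n^{3-\eps})$ & not $O(n^{2-\eps})$\\
no pmtn, fixed $p\ge2$ & $O(n^7)$ \cite{Bap99} & $\Omega(n^3)$ &
 $\Omega(n^{3-\eps})$ & not $O(n^{2-\eps})$\\
no pmtn, $p$ in the input & $O(n^7)$ \cite{Bap99} & $\Omega(n^4)$ &
 $\Omega(n^{3-\eps})$ & not $O(n^{2-\eps})$\\ \hline
\end{tabular}
\caption{Bounds for one machine. Entries without a citation are proved here.
The $n^{1+o(1)}$ algorithm is randomized and assumes polynomially bounded
weights.}
\label{fig:bounds}
\end{figure}

The main construction is a \emph{counter}: a group of jobs that stores an
integer, earns an arbitrary function of it, and leaves a corresponding amount
of time to other jobs. Jobs with long windows then impose linear equations on
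the counters. We combine this construction with known methods. The circuit
bounds use the separated sets of Schnorr~\cite{Sch76}; for the transfer of such
arguments to $(\max,+)$-circuits, see~\cite{JS82,Juk16}. The bound for linear
programs uses the rectangle covers of Yannakakis~\cite{Yan91} and the
inequalities of Fiorini et al.~\cite{FMPTW15}. The nested three-part layout in
Section~\ref{sec:general} follows the reduction of Abboud, Backurs and
Vassilevska Williams~\cite{ABV15} from Clique to context-free parsing.

The closest lower bound in scheduling is due to Heeger and Molter~\cite{HM24},
who proved that the non-preemptive problem is NP-hard on parallel machines. In
Section~\ref{sec:four} we borrow their idea of storing a number in the starting
times modulo $p$. Fine-grained and polyhedral lower bounds are also known for
NP-hard scheduling problems with arbitrary job lengths~\cite{ABHS20,TVW19}.

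\section{Preliminaries}

\paragraph{Terminology and notation.}
All times are integers, and \emph{unit} $u$ is the interval $[u,u+1)$. An
\emph{instance} consists of the length $p$ and the \emph{windows} $[r_j,d_j)$;
we treat the weights separately. A set $\calJ$ of jobs is \emph{feasible} if
its jobs can be given disjoint sets of $p$ units inside their windows. In the
non-preemptive version these units must be consecutive. A job is \emph{rigid}
if its window has length $p$. We write $x(\calJ)$, or just $x$, for the
characteristic vector of $\calJ$, and $[q]$ for $\{0,\dots,q-1\}$. Running
times refer to the word RAM.

\paragraph{Circuits and linear programs.}
A \emph{$(\max,+)$-circuit} is an acyclic network of two-input $\max$ and $+$
gates whose inputs are the weights $w_j$ and real constants. It \emph{solves}
an instance if it outputs the optimal throughput for all nonnegative integer
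weights. An \emph{extended formulation} of an instance is a polyhedron that has
the convex hull of $\{x(\calJ):\calJ\text{ feasible}\}$ as an affine image. Its
\emph{size} is its number of inequalities; variables and equations are not
counted. Circuits and formulations may depend on the instance in any way. The
recurrences of~\cite{BCDJV} give circuits with $O(n^4)$ gates.

\paragraph{Feasible sets.}
The equivalence of (i) and (ii) below is classical~\cite{Hor74}.

\begin{lemma}\label{lem:residue}
With preemption, the following are equivalent.
\begin{description}
\item[(i)] $\calJ$ is feasible.
\item[(ii)] Every interval $[r,d)$ contains the windows of at most $(d-r)/p$
jobs of $\calJ$.
\item[(iii)] For each $\rho\in[p]$, the jobs of $\calJ$ can be assigned
distinct units congruent to $\rho$ modulo $p$, each inside its window.
\end{description}
\end{lemma}

\begin{proof}
Clearly (iii) implies (i), and (i) implies (ii). The union of any set of
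windows is a disjoint union of intervals, and an interval of length $\ell$ has
at least $\lfloor\ell/p\rfloor$ units of each residue. So (ii) gives Hall's
condition for (iii).
\end{proof}

\begin{lemma}\label{lem:pad}
Let $p'\ge p$. With or without preemption, an instance with length $p$ can be
converted in linear time into an instance with length $p'$ and the same
feasible sets.
\end{lemma}

\begin{proof}
Let $\varphi(pa+b)=p'a+b$ for $b\in[p]$, and let
$\psi(p'a+b)=pa+\min\{b,p-1\}$ for $b\in[p']$. Apply $\varphi$ to all release
times and deadlines. Both maps are nondecreasing, $\psi(\varphi(u))=u$,
$\varphi(u+p)=\varphi(u)+p'$ and $\psi(u+p')=\psi(u)+p$. Hence $r+kp\le d$ if
and only if $\varphi(r)+kp'\le\varphi(d)$. This preserves (ii), which needs to
be checked only for release times $r$ and deadlines $d$. A non-preemptive
schedule is carried over in either direction by applying $\varphi$ or $\psi$ to
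its starting times.
\end{proof}

\paragraph{Encodings.}
Let $T$ be a finite nonempty set of integer vectors. An instance \emph{encodes}
$T$ if there are positive integer weights $w^*$ such that:
\begin{description}
\item[(e1)] the optimal sets for $w^*$ are in bijection with $T$; we denote them
by $\calJ_t$, for $t\in T$;
\item[(e2)] for each coordinate $i$ and value $v$, the indicator $\ind{t_i=v}$
is an affine function of $x(\calJ_t)$ with integer coefficients.
\end{description}

We specify $w^*$ by a constant number of \emph{objectives} $f_1,\dots,f_s$, to
be maximized lexicographically. They are affine functions of $x$ with integer
coefficients, and each job has a positive coefficient in the first objective in
which it occurs. Let $M$ exceed the sum of the absolute values of the
coefficients of each $f_i$. The coefficients of $\sum_iM^{s-i}f_i$ are then
positive weights whose optimal sets are the lexicographic maximizers. In all our
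encodings, the instance, $w^*$ and the functions in (e2) consist of numbers of
size $n^{O(1)}$ and can be written down in time $O(n)$.

A function on $T$ is \emph{separable} if it has the form
$g(t)=\sum_ig_i(t_i)$, with arbitrary integer-valued functions $g_i$.

\begin{lemma}\label{lem:separable}
Suppose that an instance encodes $T$, and let $g$ be separable. Then $g(t)$ is
an affine function of $x(\calJ_t)$, and the instance also encodes the set of
maximizers of $g$. The value $\max_Tg$ can be obtained from the optimal
throughputs for two weight vectors.
\end{lemma}

\begin{proof}
By (e2), $g(t)=f\cdot x(\calJ_t)+c$ for an integer vector $f$ and a constant
$c$. Let $W^*$ be the optimal throughput for $w^*$, and let $M=\|f\|_1+1$. The
weights $Mw^*+f$ are positive, their optimal sets are the $\calJ_t$ for which
$t$ maximizes $g$, and their optimal throughput is $MW^*+\max_Tg-c$.
\end{proof}

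\section{Encoding Linear Equations}\label{sec:encoding}

\paragraph{Counter systems.}
We start with an auxiliary model. A row of \emph{cells} is divided into
consecutive groups called \emph{counters}. One end of each counter is its
\emph{head}, and its cells are numbered $0,\dots,L$ from the head. Each counter
has its own $L\ge1$ and its own \emph{domain} $D\subseteq\{0,\dots,L\}$. When it
takes the value $t\in D$, its cells $0,\dots,t-1$ are \emph{blocked} and its
other cells are \emph{free}.

There are also \emph{tasks}, each with a window of consecutive cells. We
require that a window containing cell $i$ of a counter also contains the cells
$0,\dots,i-1$ of that counter. A \emph{solution} is a vector of counter values
for which the tasks can be placed in the free cells, each inside its window,
with exactly one task in every free cell.

\begin{figure}[htbp]
\centering
\begin{tabular}{l|l|l|l|}
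 & cell $0$ & cell $1$ & cell $2$\\ \hline
$t=0$ & \texttt{..bbb.bbb.bb} & \texttt{b.bbb.bbb.bb} & \texttt{b..}\\
$t=1$ & \texttt{aaacaaacaaac} & \texttt{..bbb.bbb.bb} & \texttt{b..}\\
$t=2$ & \texttt{aaacaaacaaac} & \texttt{aaacaaacaaac} & \texttt{...}\\ \hline
\end{tabular}
\caption{A preemptive counter with $p=3$ and $L=2$. Each symbol is one unit.
A $c$-job fits between the $a$-jobs but not between the $b$-jobs. Dots are left
to the tasks.}
\label{fig:counter}
\end{figure}

\begin{lemma}\label{lem:counter}
Let $p\ge3$ with preemption, or $p\ge2$ without preemption. If a counter system
has a solution, then its set of solutions is encoded by an instance whose number
of jobs is linear in the number of cells and tasks.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pad}, it is enough to treat $p=3$ and $p=2$, respectively. We
describe a counter whose head is on the left, measuring time from its
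beginning. A counter whose head is on the right is the mirror image. All
objectives are summed over the counters. For each objective we give an upper
bound, valid once the earlier objectives attain theirs. We then show that the
feasible sets attaining all the bounds correspond to the solutions. Since a
solution exists, these sets are the lexicographic maximizers.

\medskip\noindent\emph{The preemptive case.}
The counter occupies $[0,12L+3)$, and the counters follow each other without
gaps. Cell $i<L$ is $[12i,12i+12)$, and cell $L$ is $[12L,12L+3)$. Each task
becomes a job whose window is the union of its cells. We add jobs with the
following windows (see Figure~\ref{fig:counter}):
\[
a_k:[4k,4k+3),\quad b_k:[4k+2,4k+5)\quad(k\in[3L]),\qquad
c_i:[12i+3,12i+12)\quad(i\in[L]).
\]

Let $f_1$ count the tasks, the $a$-jobs and the $b$-jobs. The rigid jobs $a_k$
and $b_k$ overlap, so at best a feasible set has all tasks and one of $a_k,b_k$
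for every $k$. Since $b_k$ also overlaps $a_{k+1}$, its rigid jobs in the
counter are then $a_0,\dots,a_{s-1},b_s,\dots,b_{3L-1}$ for some $s$. Note that
$\ind{s=v}=x_{a_{v-1}}-x_{a_v}$, where $x_{a_{-1}}=1$ and $x_{a_{3L}}=0$. This
will give (e2).

If $a_{3i}$ is absent, then $b_{3i},b_{3i+1},b_{3i+2}$ are present. They leave
only the units $12i+5$ and $12i+9$ in the window of $c_i$, so $c_i$ is absent.
Therefore
\[
f_2=\sum_{i\in[L]}(x_{c_i}-x_{a_{3i}})-\sum_{v\notin3D}\ind{s=v}\;\le\;0 .
\]
Equality means that $s=3t$ for some $t\in D$, and that the $c$-jobs present are
$c_0,\dots,c_{t-1}$. Thus a vector of counter values determines the job set. We
claim that this set is feasible if and only if the tasks can be placed in
distinct free cells.

Suppose that it is feasible, and apply Lemma~\ref{lem:residue}(iii) with
$\rho=1$. Counters begin at multiples of $3$, and the reflection
$u\mapsto12L+2-u$ of units preserves residue $1$, so we can argue in local time.
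The $4t$ units of residue $1$ in $[0,12t)$ are taken by the $3t$ $a$-jobs and
the $t$ $c$-jobs. For $t\le i<L$, the $b$-jobs take $12i+4$, $12i+7$ and
$12i+10$. So the tasks can only be assigned the units $12i+1$ with
$t\le i\le L$, one in each free cell.

Conversely, suppose that the tasks are placed in distinct free cells. For
$i<t$, run $c_i$ in the units $12i+3$, $12i+7$ and $12i+11$. The units left idle
by the $a$-, $b$- and $c$-jobs are
\[
12t,\qquad 4k+1\ \ (3t\le k\le3L),\qquad 12L+2 .
\]
Cut this list into $L-t+1$ consecutive triples, and associate them with the
cells $t,\dots,L$ in order. The triple of cell $i$ lies within the cells
$0,\dots,i$, so a task placed in cell $i$ can run in this triple. This proves
the claim.

Finally, let $f_3$ count the $c$-jobs, that is, the blocked cells. It is at most
the number of cells minus the number of tasks, with equality exactly for the
solutions.

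\medskip\noindent\emph{The non-preemptive case.}
The counter occupies $[0,4L+5)$, and consecutive counters are separated by the
window of one rigid job, a \emph{separator}. Cell $i$ is $[4i+1,4i+5)$. Each
task becomes a job whose window is the smallest interval containing its cells.
For $0\le i\le L$ we add the rigid jobs
\[
a_i:[4i,4i+2),\qquad b_i:[4i+1,4i+3),\qquad c_i:[4i+2,4i+4).
\]
Let $f_1$ count the tasks and separators; at best all are present. Let $f_2$
count all jobs; at best $2L+2$ jobs run in each counter. The counter then has
one idle unit. The jobs before this unit start at even times, and those after it
start at odd times.

Let $f_3=\sum_i(x_{a_i}+2x_{b_i}+x_{c_i})$. Each term is at most $2$, with
equality when either $b_i$ is present or both $a_i$ and $c_i$ are. By the parity
of the starting times, the pairs $a_i,c_i$ are then present for $i<t$ and the
jobs $b_i$ for $i\ge t$, where $0\le t\le L+1$. As before, $\ind{t=v}$ is affine
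in $x$. The objective $f_4=-\sum_{v\notin D}\ind{t=v}\le0$ forces $t\in D$. Now
the idle unit is $4t$, and the tasks must fill the intervals $[4i+3,4i+5)$ for
$t\le i\le L$, one in each free cell. This can be done in all counters exactly
when the values form a solution.
\end{proof}

\paragraph{Chain systems.}
A \emph{chain system} with parameters $m,N\ge1$ has variables $t_1,\dots,t_m$,
each with its own domain in $\{0,\dots,N\}$, and variables $y_0,\dots,y_m$, each
with its own domain in $\{0,\dots,3N\}$. We put $t_0=t_{m+1}=0$. The system also
has:
\begin{description}
\item[(ch1)] \emph{heights} $h_0,\dots,h_m\in\{1,\dots,m\}$, with
$h_{i-1}\ne h_i$ for all $i$;
\item[(ch2)] \emph{chords} $(i,j)$, $0\le i<j\le m$, with pairwise distinct
endpoints, such that $h_i=h_j<h_k$ whenever $i<k<j$. Each chord has a
\emph{load} $\kappa_{ij}\in\{0,\dots,N\}$.
\end{description}
A \emph{solution} is a vector $(t,y)$ within the domains such that
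\begin{equation}\label{eq:chain}
y_i=t_i+t_{i+1}+\mu_i\qquad(0\le i\le m)
\end{equation}
for some integers $\mu_i\ge0$, where $\mu_i+\mu_j=\kappa_{ij}$ for every chord
$(i,j)$, and $\mu_i=0$ if $i$ is not an endpoint of a chord. The heights only
restrict which chords are allowed.

\begin{lemma}\label{lem:chain}
Let $p\ge3$ with preemption, or $p\ge2$ without preemption. If a chain system
has a solution, then its set of solutions is encoded by an instance with $O(mN)$
jobs.
\end{lemma}

\begin{proof}
We use the counters $R_0,Z_1,R_1,\dots,Z_m,R_m$, in this order. The
\emph{reservoir} $R_i$ has $L=3N$ and value $3N-y_i$, so it has $y_i+1$ free
cells. Its head is arbitrary. The \emph{zone} $Z_i$ has $L=2N$ and value $2t_i$,
so it has $2N+1-2t_i$ free cells. The domains are induced by those of the chain
system. We give $R_i$ the height $h_i$, so each zone has a higher and a lower
neighbor. Its head faces the higher one. The tasks are:
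\begin{itemize}
\item for each reservoir, one task whose window is that reservoir;
\item for each zone, tasks $u_1,\dots,u_N$, where the window of $u_l$ consists
of the higher neighbor and the cells $0,\dots,2l-1$ of the zone;
\item for each zone, $N+1$ \emph{fillers}, whose window consists of the zone and
its lower neighbor;
\item for each chord $(i,j)$, $\kappa_{ij}$ tasks whose window extends from
$R_i$ to $R_j$, inclusive.
\end{itemize}
Consider the separable function
\[
\Phi=\sum_{i=0}^mh_i(y_i-t_i-t_{i+1})-\sum_{\text{chords }(i,j)}h_i\kappa_{ij}.
\]
We prove two claims.
\begin{description}
\item[Claim 1:] Every solution of the chain system is a solution of the counter
system, and has $\Phi=0$.
\item[Claim 2:] Every solution of the counter system has $\Phi\ge0$. If
$\Phi=0$, it is a solution of the chain system.
\end{description}
The lemma then follows from Lemma~\ref{lem:counter} and from
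Lemma~\ref{lem:separable} with $g=-\Phi$.

For Claim~1, consider $Z_i$. Place $u_l$ in cell $2l-1$ for each $l>t_i$, and
put fillers in the other $N+1-t_i$ free cells. Send $u_1,\dots,u_{t_i}$ to the
higher neighbor and the remaining $t_i$ fillers to the lower one. For each chord
$(i,j)$, send $\mu_i$ of its tasks to $R_i$ and $\mu_j$ to $R_j$. Together with
its own task, $R_i$ receives $1+t_i+t_{i+1}+\mu_i=y_i+1$ tasks, as required.
Since the two ends of a chord have equal heights, $\Phi=0$.

For Claim~2, let $h_i^-<h_i^+$ be the heights of the two neighbors of $Z_i$.
Give each cell of $R_i$ the \emph{price} $h_i$, and each cell of $Z_i$ the price
$h_i^-$. Define the \emph{base price} of a task to be the lowest price of a free
cell in its window. For $l\le t_i$, the window of $u_l$ contains no free cell of
$Z_i$, so its base price is $h_i^+$. The other $2N+1-t_i$ tasks of $Z_i$ have
base price $h_i^-$. The task of $R_i$ and the tasks of a chord $(i,j)$ have base
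price $h_i$. Hence the total price of the free cells, minus the total base price
of the tasks, is
\[
\sum_{i=0}^mh_iy_i-\sum_{i=1}^m(h_i^-+h_i^+)t_i
 -\sum_{\text{chords }(i,j)}h_i\kappa_{ij}=\Phi .
\]
The placement is a bijection between tasks and free cells. So $\Phi\ge0$, and if
$\Phi=0$ then every task lies in a cell of its base price.

Assume that $\Phi=0$. Let \emph{pool} $i$ consist of $R_i$ and the zones whose
lower neighbor is $R_i$. By (ch2), the only cells of price $h_i$ in the window
of a chord $(i,j)$ are in $R_i$, $Z_{i+1}$, $Z_j$ and $R_j$. So its tasks lie in
pools $i$ and $j$. Let $\mu_i$ be the number of chord tasks in pool $i$.

A zone $Z_k$ contributes $t_k$ tasks and no cells to the pool of its higher
neighbor. It contributes $2N+1-t_k$ tasks and $2N+1-2t_k$ free cells to the pool
of its lower neighbor. In both pools, its tasks outnumber its free cells by
$t_k$. Every pool has as many tasks as free cells, so
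$y_i+1=1+t_i+t_{i+1}+\mu_i$. This is~\eqref{eq:chain}.
\end{proof}

\section{An $\Omega(n^3)$ Lower Bound for $(\max,+)$-Circuits}

Call a set $T$ of vectors \emph{separated} if it has no members $a,b,c$ such
that $c-a$ and $c-b$ are nonzero and have disjoint supports. The next lemma is a
form of the known bound for separated and Sidon sets~\cite{Sch76,Juk16}. We
include a proof because we apply it to the optimal sets for $w^*$ only.

\begin{lemma}\label{lem:sidon}
If an instance encodes a separated set $T$ with $|T|\ge2$, then every
$(\max,+)$-circuit that solves it has at least $|T|/2$ gates.
\end{lemma}

\begin{proof}
Let $A=\{x(\calJ_t):t\in T\}$. Suppose that
$x(\calJ_a)+x(\calJ_b)=x(\calJ_c)+x(\calJ_d)$. By (e2), $c_i\in\{a_i,b_i\}$ for
every $i$. Since $T$ is separated, $c\in\{a,b\}$. This has the following
consequence:
\begin{description}
\item[(S)] If $|X|\ge2$, then at most one vector $z$ satisfies
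$z+X\subseteq A$.
\end{description}
Indeed, two such vectors $z\ne z'$ and two members $x\ne x'$ of $X$ would give
the forbidden relation $(z+x)+(z'+x')=(z+x')+(z'+x)$.

Let the circuit compute $C(w)$. Replacing its constants by $0$ gives a circuit
for $\lim_{\lambda\to\infty}C(\lambda w)/\lambda$. By homogeneity and
continuity, this is the optimal throughput for all real $w\ge0$. Next, bypass
every $\max$ gate whose inputs have different values at $w^*$, keeping the
larger input. This does not change the output in a neighborhood of $w^*$.

Associate a set $X_g$ of integer vectors with each remaining node $g$. An input
$w_j$ gets the $j$th unit vector, the constant $0$ gets the zero vector, a
$\max$ gate takes the union, and a $+$ gate takes all pairwise sums. Then $g$
computes $\max_{x\in X_g}w\cdot x$. By induction, $w^*\cdot x$ is constant on
each $X_g$. Let $X$ be the set at the output. Since $w^*>0$, we can compare the
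output with the optimum at $w^*+\delta$ for every small real vector $\delta$.
This gives $\max_{x\in X}\delta\cdot x=\max_{x\in A}\delta\cdot x$, so $X$ and
$A$ have the same convex hull. As $X$ is integral and $A\subseteq\{0,1\}^n$, we
get $X=A$.

Call $g$ \emph{large} if $|X_g|\ge2$. Given $x\in A$, we walk down from the
output, maintaining a node $g$ and a vector $z$ with $x\in z+X_g\subseteq A$.
Initially $z=0$. At a large $\max$ gate, move to an input $g'$ with
$x-z\in X_{g'}$. A large $+$ gate has a large input $g_1$ and another input
$g_2$. There, write $x=z+x_1+x_2$ with $x_i\in X_{g_i}$, move to $g_1$, and add
$x_2$ to $z$. Stop at the first node that is not large.

The last step follows an input wire of a large $\max$ gate. By (S), this gate
determines $z$, and the wire determines $x-z$. So different members of $A$ end
their walks on different wires, and there are at least $|A|/2$ gates.
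\end{proof}

\begin{theorem}\label{thm:dp}
Let $p\ge3$ with preemption, or $p\ge2$ without preemption. There are instances
with arbitrarily large $n$ for which every $(\max,+)$-circuit that solves the
instance has $\Omega(n^3)$ gates.
\end{theorem}

\begin{proof}
Take the chain system with $m=3$, heights $1,2,3,1$, and one chord $(0,3)$ of
load $N$. Fix $y_0=N$, and give the other variables their full domains. Then
$\mu_0=N-t_1$ and $\mu_3=t_1$. So the solutions are given by arbitrary
$t_1,t_2,t_3\in\{0,\dots,N\}$ and
\[
y_1=t_1+t_2,\qquad y_2=t_2+t_3,\qquad y_3=t_3+t_1 .
\]
Suppose that two nonzero differences of solutions have disjoint supports. One is
nonzero in some coordinate $t_i$, and the other in some $t_j$ with $j\ne i$. The
first is then zero in $t_j$, and the second is zero in $t_i$. So both are
nonzero in the coordinate that equals $t_i+t_j$, a contradiction. Thus the
$(N+1)^3$ solutions form a separated set. Lemma~\ref{lem:chain} encodes it with
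$O(N)$ jobs, and Lemma~\ref{lem:sidon} applies.
\end{proof}

\subsection{An $\Omega(n^4)$ Lower Bound without Preemption}\label{sec:four}

In a chain system each $t_i$ occurs in two equations. Without preemption, a run
of consecutive jobs keeps its offset modulo $p$, and for large $p$ this lets a
variable occur in three. We encode the nonnegative integer solutions of
\[
(E_i)\quad t_i+y_i+t_{i+1}=N\quad(1\le i\le5),\qquad\qquad
(E_*)\quad t_1+\dots+t_5=N,
\]
where indices are taken modulo $5$.

Let $p=N+1$. Each variable gets a \emph{segment} of the time axis, in the order
$t_1,y_1,\dots,t_5,y_5$, with a rigid separator between consecutive segments. A
segment has \emph{positions} $0,\dots,P-1$ and occupies $[0,Pp+N)$ in local
time. The positions $1,\dots,P-2$ are divided into \emph{zones} of $N$
consecutive positions. The segment of $t_i$ has three zones, belonging to
$E_{i-1}$, $E_*$ and $E_i$ in this order. The segment of $y_i$ has one zone,
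belonging to $E_i$. Besides the separators, there are three kinds of jobs.
\begin{itemize}
\item For $k\in\{0,P-1\}$ and $0\le\phi\le N$, there is a rigid \emph{marker}
with window $[kp+\phi,kp+\phi+p)$.
\item If $k$ is the $l$th position of a zone, $1\le l\le N$, there is a
\emph{short} job with window $[kp+l,kp+N+p)$.
\item Each $E_i$ has $2N$ \emph{long} jobs, and $E_*$ has $4N$. Let $k$ be the
first position of the earliest zone of the equation, and $k'$ the last position
of its latest zone. The window of its long jobs starts at $kp$ and ends at
$k'p+N+p$, in the local times of the respective segments.
\end{itemize}
Altogether there are $n=\Theta(N)$ jobs.

\begin{theorem}\label{thm:four}
There are non-preemptive instances with arbitrarily large $n$ and $p=O(n)$ for
which every $(\max,+)$-circuit that solves the instance has $\Omega(n^4)$ gates.
\end{theorem}

\begin{proof}
We bound successive objectives, as in Lemma~\ref{lem:counter}. Let $f_1$ count
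the separators, long jobs and markers. At best all separators and long jobs are
present, together with one marker at each end of each segment. Let $f_2$ count
all jobs. Since $N<p$, at best a segment holds $P$ jobs. They then start at
times $kp+\phi_k$, $k\in[P]$, with $0\le\phi_0\le\dots\le\phi_{P-1}\le N$.

The offsets $\phi_0$ and $\phi_{P-1}$ are determined by the markers, so they are
linear in $x$. Let $f_3$ be the sum of $\phi_0-\phi_{P-1}$ over all segments. It
is at most $0$. At equality each segment has a single offset $\phi$, which we
take as the value of its variable. The markers give (e2).

The $l$th short job of a zone can run only at its own position, and only if
$l\le\phi$. Let $f_4$ be the sum, over all zones, of the number of short jobs
present minus $\phi$. It is at most $0$. At equality the values of the variables
determine the job set, and each zone has $N-\phi$ positions that hold long jobs.

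For $i\le4$, the three zones of $E_i$ are consecutive, so its long jobs must run
in them. This gives $t_i+y_i+t_{i+1}\le N$. Let $f_5$ be the sum of these four
left-hand sides. When $f_5=4N$, the equations $E_1,\dots,E_4$ hold and their
zones are full. The long jobs of $E_*$ cannot reach the zones of $E_5$, so they
run in the five zones of $E_*$. This gives $f_6=t_1+\dots+t_5\le N$. At equality
these zones are full as well. The zones of $E_5$ then hold exactly the remaining
$2N$ long jobs, so $E_5$ holds.

Conversely, any solution of the equations gives a schedule that attains all six
bounds: use its values as offsets, and run the long jobs of each equation in the
zones of that equation. So the instance encodes the $\binom{N+4}{4}$ solutions.

By Lemma~\ref{lem:sidon}, it remains to show that they form a separated set.
Suppose that two nonzero differences of solutions have disjoint supports. By
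$E_*$, each is nonzero in at least two of $t_1,\dots,t_5$. In a $5$-cycle, any
two vertices and their neighbors cover at least four vertices. Hence, for some
$i$, one difference is nonzero in $t_i$ and the other in $t_{i+1}$. By $E_i$,
both are nonzero in $y_i$, a contradiction.
\end{proof}

\section{Linear Programs and Arbitrary Algorithms}\label{sec:general}

We now build a chain system with three parts. Each part keeps a large number
$z$, and the chords carry small pieces of information about $z$ to another part.

\begin{lemma}\label{lem:three}
Let $p\ge3$ with preemption, or $p\ge2$ without preemption. Let $q\ge2$, and let
$\sigma_1,\dots,\sigma_k$ be maps from $[K]$ to $[q]$. There is an instance with
$O(kqK)$ jobs that encodes a set in bijection with the triples
$(z_1,z_2,z_3)\in[K]^3$. On this set, with $z_4=z_1$, every function
\[
\sum_{\pi=1}^3\sum_{c=1}^k g_{\pi,c}\bigl(z_\pi,\sigma_c(z_{\pi+1})\bigr)
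\]
with integer-valued $g_{\pi,c}$ is separable.
\end{lemma}

\begin{proof}
We describe a chain system with $N=qK-1$ and $m=12k+3$. As in the proof of
Lemma~\ref{lem:chain}, we refer to the $t_i$ as zones and to the $y_i$ as
reservoirs. Each of the parts $\pi=1,2,3$ has $4k+1$ consecutive zones and the
$4k$ reservoirs between them. The first $s=2k$ of these are its \emph{left}
reservoirs, and the other $s$ are its \emph{right} reservoirs. Four reservoirs
belong to no part, and we give them full domains. The two at the ends have
height $1$, and the two between parts have height $2s+3$. The other heights are
as follows, from left to right:
\[
\begin{array}{c|l|l}
\text{part}&\text{left reservoirs}&\text{right reservoirs}\\ \hline
1&2,3,\dots,s+1&s+2,s+3,\dots,2s+1\\
2&2s+1,2s,\dots,s+2&s+3,s+4,\dots,2s+2\\
3&2s+2,2s+1,\dots,s+3&s+1,s,\dots,2
\end{array}
\]
For $1\le i\le s$, join the $i$th right reservoir of each part to the
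$(s+1-i)$th left reservoir of the cyclically next part by a chord of load $q-1$.
The table shows that (ch1) and (ch2) hold. Every reservoir inside a part gets
the domain $\{N\}$.

Number the zones of each part $0,\dots,4k$. Even zones get the domain
$\{qz:z\in[K]\}$. The value of an odd zone can be written uniquely as
$N-qz-\nu$, with $z\in[K]$ and $\nu\in[q]$. If an adjacent even zone has value
$qz'$, then equation~\eqref{eq:chain} for the reservoir between them reads
$qz+\nu=qz'+\mu$. Since $0\le\mu\le q-1$, this means $z=z'$ and $\mu=\nu$. So all
zones of part $\pi$ share one number $z_\pi$.

For $1\le c\le k$, the right reservoirs $2c-1$ and $2c$ of part $\pi$ enclose an
odd zone, which we call \emph{receiver} $(\pi,c)$. Their chords lead to two
reservoirs that enclose an odd zone of the next part, \emph{sender} $(\pi,c)$.
Every odd zone is a sender or a receiver. The two chords say exactly that the
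numbers $\nu$ of the sender and the receiver add up to $q-1$. Give the receiver
its full domain, and restrict the sender to the values with
$\nu=q-1-\sigma_c(z)$.

Now each triple $(z_1,z_2,z_3)$ extends to exactly one solution. In it, receiver
$(\pi,c)$ has the value $N-qz_\pi-\sigma_c(z_{\pi+1})$, so the term $g_{\pi,c}$
is a function of this one variable. Lemma~\ref{lem:chain} completes the proof.
\end{proof}

\paragraph{Digit instances.}
Fix $k$, put $K=q^k$, and let $\sigma_c(z)$ be the $c$th digit of $z$ in base
$q$. The resulting \emph{digit instance} has $n=O(q^{k+1})$ jobs. A triple
$(z_1,z_2,z_3)$ is now a string $v\in[q]^{3k}$, and we write $\calJ_v$ for its
job set. Any two digits of $v$ are determined by one of the pairs
$(z_\pi,\sigma_c(z_{\pi+1}))$. Therefore:
\begin{description}
\item[(D)] Every sum of integer-valued functions, each depending on at most two
digits of $v$, is separable.
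\end{description}

\begin{theorem}\label{thm:lp}
Let $p\ge3$ with preemption, or $p\ge2$ without preemption, and let $\eps>0$.
There are instances with arbitrarily large $n$ for which every extended
formulation has size $\Omega(n^{3-\eps})$.
\end{theorem}

\begin{proof}
Take a digit instance, put $\ell=3k$, and consider an extended formulation of
size $R$. Adding the equation that $w^*\cdot x$ equals its maximum gives a
polyhedron $Q$ whose image is the convex hull of the vectors $x(\calJ_v)$.

View $v$ as the set $\{(i,v_i):1\le i\le\ell\}$. For
$S\subseteq\{1,\dots,\ell\}\times[q]$, consider the function
$(|v\setminus S|-1)^2$. By (D), it is affine in $x(\calJ_v)$, so it gives a
nonnegative affine function on $Q$. By Farkas' lemma, on $Q$ this function is a
nonnegative combination of the constant $1$ and the slacks of the $R$
inequalities. Evaluating at a preimage of each $x(\calJ_v)$, we get
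\[
(|v\setminus S|-1)^2=\sum_{i=0}^R\beta_i(v)\gamma_i(S),
\qquad\beta_i,\gamma_i\ge0 .
\]
The support of each term is a rectangle $V\times\calS$ that contains no pair
with $|v\setminus S|=1$. These $R+1$ rectangles cover all pairs with
$v\subseteq S$.

Choose $S$ uniformly at random. The expected number of strings $v\subseteq S$ is
$(q/2)^\ell$. We show that one rectangle $V\times\calS$ contributes at most a
constant to this expectation.

A \emph{sunflower} is a family of sets whose pairwise intersections are all
equal. By the Erd\H{o}s--Rado lemma~\cite{ER60}, for $s\ge1$, any family of more
than $\ell!\,s^\ell$ sets of size $\ell$ contains a sunflower with $s+1$ members.
For $v\in V$, let $s(v)+1$ be the size of the largest sunflower in $V$ that
contains $v$. Then at most $\ell!\,(s+1)^\ell$ members of $V$ have $s(v)=s$.

Condition on $v\subseteq S$. For the $s(v)$ other members $v'$ of that sunflower,
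the sets $v'\setminus v$ are nonempty and pairwise disjoint. So the events
$|v'\setminus S|=1$ are independent, and each has probability at least
$2^{-\ell}$. None of them occurs if $S\in\calS$. Hence
\[
\sum_{v\in V}\Pr[v\subseteq S\text{ and }S\in\calS]
\le\sum_{s\ge0}\ell!\,(s+1)^\ell(1-2^{-\ell})^s=:C_\ell<\infty .
\]
It follows that $R+1\ge(q/2)^{3k}/C_\ell=\Omega(n^{3k/(k+1)})$. Choosing
$k\ge3/\eps$ proves the theorem.
\end{proof}

\begin{theorem}\label{thm:time}
Fix $p\ge3$ with preemption, or $p\ge2$ without preemption. Suppose that the
optimal throughput can be computed in time $O(n^\alpha)$, where $\alpha\ge1$,
whenever all numbers in the input are polynomially bounded. Then:
\begin{description}
\item[(a)] One can decide in time $O((kK)^\alpha)$ whether $K$ given vectors in
$\{0,1\}^k$ include an orthogonal pair.
\item[(b)] For every fixed $k$, the maximum weight of a $3k$-clique in a graph
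with $q$ vertices and polynomially bounded integer edge weights can be computed
in time $O(q^{\alpha(k+1)})$.
\end{description}
\end{theorem}

\begin{proof}
For (a), we may assume that no vector is zero. Apply Lemma~\ref{lem:three} with
$q=2$, letting $\sigma_c(z)$ be coordinate $c$ of vector $z$. The function
$-\sum_c\sigma_c(z_1)\sigma_c(z_2)$ is separable, and its maximum is $0$ exactly
when there is an orthogonal pair.

For (b), use the digit instance and the function $\sum_{i<j}g(v_i,v_j)$, which is
separable by (D). Here $g$ is the edge weight for adjacent vertices and
$-9k^2(W+1)$ otherwise, where $W$ bounds the absolute values of the edge weights.
Every clique then scores more than every other string, and the maximum shows
whether a clique exists.

In both cases Lemma~\ref{lem:separable} gives the maximum from two calls to the
algorithm. The inputs to these calls are polynomially bounded and are built in
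linear time.
\end{proof}

The OV conjecture, in its moderate-dimension form~\cite{GIKW17}, says that the
problem in (a) cannot be solved in time $K^{2-\eps}k^{O(1)}$ for any $\eps>0$. It
implies $\alpha\ge2$. The Clique conjecture (see~\cite{ABV15}) says that there is
no $\eps>0$ for which $3k$-cliques can be detected in time
$O(q^{(\omega-\eps)k})$ for all large fixed $k$. It implies $\alpha\ge\omega$.

\paragraph{Jobs of length two.}
For preemptive schedules, Theorems~\ref{thm:lp} and~\ref{thm:time} start at
$p=3$. The following consequence of Lemma~\ref{lem:residue} shows that shorter
jobs are easy.

\begin{theorem}\label{thm:two}
Every preemptive instance with $p\le2$ has an extended formulation of size
$O(n\log n)$. For polynomially bounded weights, a randomized algorithm finds an
optimal set with high probability in time $n^{1+o(1)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:pad}, assume that $p=2$. For $\rho\in\{0,1\}$, scan all jobs in
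order of release times, and give each the first unused unit of residue $\rho$ at
or after its release time, ignoring deadlines. Let $U_\rho$ be the set of the $n$
units used. If a set $\calJ$ has an assignment for $\rho$ as in
Lemma~\ref{lem:residue}(iii), then the earliest-deadline rule finds one. This
rule never skips a unit of residue $\rho$ while a job is waiting, so its backlog
never exceeds that of the scan. Hence it uses only units of $U_\rho$.

Build balanced binary trees over $U_0$ and $U_1$, directing the first toward its
root and the second toward its leaves. Represent job $j$ by an arc of capacity
$1$ and cost $-w_j$. Its tail receives arcs from $O(\log n)$ nodes of the first
tree whose leaves partition $U_0\cap[r_j,d_j)$. Its head sends arcs to the
analogous nodes of the second tree. One more node sends an arc of capacity $1$ to
each unit of $U_0$ and receives such an arc from each unit of $U_1$. All other
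capacities are $n$, and all other costs are $0$.

By Lemma~\ref{lem:residue}, a set of jobs is feasible exactly when it is the set
of job arcs used by some integral circulation. The circulation polytope is
integral, so it is an extended formulation of size $O(n\log n)$. Chen et
al.~\cite{CKL22} compute, with high probability, an optimal integral flow in a
network with $m$ arcs and polynomially bounded integer data in time $m^{1+o(1)}$.
This gives the algorithm.
\end{proof}

\section{Final Remarks}

Our circuit bounds do not meet the known upper bounds. The worst-case size of a
$(\max,+)$-circuit lies between $\Omega(n^3)$ and $O(n^4)$ with preemption, and
between $\Omega(n^4)$ and $O(n^7)$ without it. Theorem~\ref{thm:two} gives no
circuit, so the circuit size for preemptive jobs of length $2$ is a separate
question.

We do not claim a cubic bound for arbitrary algorithms.
Theorem~\ref{thm:time}(b) would have given one under the weighted clique
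hypothesis, but Alman and Vassilevska Williams~\cite{AV26} have refuted that
hypothesis. The theorem still shows that the exponent of the scheduling problem
is at least three times the limiting exponent per clique vertex of maximum-weight
clique, whatever that turns out to be.

Finally, our reductions use weights that are polynomial in $n$, whereas equal
weights allow time $O(n\log n)$ with preemption~\cite{Law94}. We do not know how
large the weights must be for the problem to become hard.

\end{document}
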